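# Debiased Low-rank Optimal Transport: Resolution, Overshoot and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank optimal transport (LOT) makes optimal transport (OT) cheaper by searching only among mixtures of $r$ product couplings. To turn it into a loss, Scetbon and Cuturi (2022) introduced a debiased version, $\mathrm{DLOT}_r$. They proved that, for suitable costs, it separates measures, metrizes weak convergence, and moves from a maximum mean discrepancy (MMD) to OT as $r$ grows. These results do not say how much a given rank buys. We answer this question for the costs $|x-y|^p$, $0<p<2$, on $[0,1]^d$: we find, up to constants, the smallest and largest values that $\mathrm{DLOT}_r$ can take at a given transport cost. For the Euclidean distance and $d\ge2$, the answer is $\min(W_1,\,rW_1^{d+1})\lesssim \mathrm{DLOT}_r\le W_1$. In general, the worst case undergoes a phase transition when $d/p$ equals the golden ratio. We also show that, unlike in entropic OT, debiasing does not improve the approximation rate. For every pair of distinct densities, the error of $\mathrm{DLOT}_r$ has exact order $r^{-p/d}$, which is polynomially worse than that of LOT when the supports are disjoint. The squared Euclidean cost is treated separately.

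## 1 Introduction

Regularized transport costs are often used as losses to fit one distribution to another. Such a loss is a good substitute for OT only if a small loss forces a small transport cost. The strength of that implication should guide the choice of the regularization parameter.

**Debiasing regularized OT.** A regularized cost usually does not vanish between a measure and itself. In entropic OT, subtracting the two self-transport terms repairs this and yields the Sinkhorn divergence (Feydy et al., 2019). For the quadratic cost and regular densities, it also reduces the approximation error from $\varepsilon\log(1/\varepsilon)$ to $\varepsilon^2$ (Chizat et al., 2020), although it can harm the estimation of maps (Pooladian et al., 2022).

**The low-rank case.** Couplings of low nonnegative rank offer another regularization (Forrow et al., 2019; Scetbon et al., 2021), for which constant-factor algorithms are now available (Schmidt et al., 2026). Scetbon and Cuturi (2022, Propositions 6 and 7) debiased it and established the qualitative properties recalled above. At rank one, DLOT is the energy distance. Comparisons of this and other MMDs with Wasserstein distances appear in Vayer and Gribonval (2023), Modeste and Dombry (2024), Hertrich et al. (2024) and Colasanto et al. (2026), and we claim no novelty for $r=1$. For $r\ge2$, the only lower bounds we know are the comparison with rank one and the additive approximation bounds of Scetbon and Cuturi. The former ignores the rank, and the latter are void when the measures are close.

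**Our Contributions.** We determine how far these guarantees can be strengthened. *(i)* We prove a lower bound on DLOT in terms of OT and construct examples that match it for every rank and every value of OT. *(ii)* We find how much DLOT can overshoot OT. *(iii)* For the squared Euclidean cost, we observe that debiasing removes none of the biased minimizers. *(iv)* We obtain the exact rate at which DLOT converges to OT, with a lower bound that holds for individual pairs of measures.

**Notations.** Throughout, $\mathcal X\triangleq[0,1]^d$, $|\cdot|$ is the Euclidean norm, $c(x,y)\triangleq|x-y|^p$ with $0<p\le 2$, and
$$s\triangleq p/d,\qquad \tau\triangleq r^{-1-s}.$$
The letters $\mu,\nu$ denote probability measures on $\mathcal X$, and $|\gamma|$ is the mass of a finite measure $\gamma$. We write $\mathrm{OT}(\mu,\nu)$ for the minimum of $\int c\,d\pi$ over couplings. It takes values in $[0,d^{p/2}]$ and equals $W_1$ when $p=1$. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $p$.

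## 2 Background on Debiased Low-rank Optimal Transport

The low-rank cost is
$$\mathrm{LOT}_r(\mu,\nu)\triangleq\min\sum_{k=1}^r\lambda_k\iint c\,d\mu_k\,d\nu_k ,$$
where the minimum runs over mixtures $\mu=\sum_k\lambda_k\mu_k$ and $\nu=\sum_k\lambda_k\nu_k$ of probability measures with common weights. It is attained (Scetbon and Cuturi, 2022, Appendix A). The debiased cost is
$$\mathrm{DLOT}_r(\mu,\nu)\triangleq \mathrm{LOT}_r(\mu,\nu)-\tfrac12\mathrm{LOT}_r(\mu,\mu)-\tfrac12\mathrm{LOT}_r(\nu,\nu).$$

We use Schoenberg's embedding $\Phi$ of $\mathbb R^d$ into a real Hilbert space $\mathcal H$, which satisfies $\|\Phi(x)-\Phi(y)\|^2=c(x,y)$. For $p=2$ it is the identity. For $p<2$, $\Phi(x)$ is the function $\xi\mapsto e^{i\langle x,\xi\rangle}-1$ in $L^2(\kappa|\xi|^{-d-p}d\xi)$, where $\kappa$ is a normalizing constant. For probability measures $\alpha,\beta$, set
$$m(\alpha)\triangleq\int\Phi\,d\alpha,\qquad V(\alpha)\triangleq\int\|\Phi-m(\alpha)\|^2d\alpha,\qquad \mathcal E(\alpha,\beta)\triangleq\|m(\alpha)-m(\beta)\|^2 .$$
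Then $\iint c\,d\alpha\,d\beta=V(\alpha)+V(\beta)+\mathcal E(\alpha,\beta)$. For $p<2$ we also have $\mathcal E(\alpha,\beta)=\kappa\int|\hat\alpha-\hat\beta|^2|\xi|^{-d-p}d\xi$.

The $r$-means cost of a finite measure $\gamma$ on $\mathcal X$ is
$$Q_r(\gamma)\triangleq\inf_{b_1,\dots,b_r\in\mathcal H}\int\min_k\|\Phi(x)-b_k\|^2d\gamma(x).$$
It is superadditive in $\gamma$, and a grid gives $Q_r(\gamma)\lesssim|\gamma|r^{-s}$. Passing from centers to Voronoi cells, and from components to their means, shows that $Q_r(\gamma)$ is the infimum of $\sum_k\lambda_kV(\gamma_k)$ over decompositions $\gamma=\sum_{k\le r}\lambda_k\gamma_k$. Hence $\mathrm{LOT}_r(\mu,\mu)=2Q_r(\mu)$, and
$$\mathrm{DLOT}_r(\mu,\nu)=\min\Big\{\Big[\sum_k\lambda_kV(\mu_k)-Q_r(\mu)\Big]+\Big[\sum_k\lambda_kV(\nu_k)-Q_r(\nu)\Big]+\sum_k\lambda_k\mathcal E(\mu_k,\nu_k)\Big\},\tag{1}$$
where all three terms are nonnegative. This identity restates the variance decomposition of Forrow et al. (2019) and the link with clustering found by Scetbon and Cuturi (2022).

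## 3 Resolution of DLOT as a function of rank

We first ask how small DLOT can be between measures whose transport cost is $\delta$. Let $s_*\triangleq(\sqrt5-1)/2$ be the inverse of the golden ratio, and define $\omega_r(\delta)$ by the following table.

| | $\delta\le r^{-1-s}$ | $r^{-1-s}\le\delta\le r^{-s}$ | $\delta\ge r^{-s}$ |
|---|---|---|---|
| $s\le s_*$ | $r\,\delta^{1+1/s}$ | $r\,\delta^{1+1/s}$ | $\delta$ |
| $s_*\le s\le1$ | $r^{1/s-s}\,\delta^{1+1/s}$ | $r^{s+s^2}\delta^{2+s}$ | $\delta$ |
| $s\ge1$ | $\delta^2$ | $r^{s+s^2}\delta^{2+s}$ | $\delta$ |

The next Proposition is our main result. Its two parts are proved in Appendices B.1 and B.2.

**Proposition 1.** *Let $0<p<2$ and $r\ge1$.*

*(a) For all $\mu,\nu$, we have $\mathrm{DLOT}_r(\mu,\nu)\gtrsim\omega_r(\mathrm{OT}(\mu,\nu))$.*

*(b) For every $\delta\in(0,d^{p/2}]$, there are finitely supported $\mu,\nu$ with $\mathrm{OT}(\mu,\nu)=\delta$ and $\mathrm{DLOT}_r(\mu,\nu)\lesssim\omega_r(\delta)$.*

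No regularity is assumed, and no logarithm is lost, even at $s=s_*$ or $s=1$. The first row of the table covers all $p<2$ when $d\ge4$. For the Euclidean distance, the optimal bounds read
$$\mathrm{DLOT}_r\gtrsim\min(W_1,\;rW_1^{d+1})\quad(d\ge2),\qquad \mathrm{DLOT}_r\gtrsim\min(W_1,\;W_1^2+r^2W_1^3)\quad(d=1).$$

The first column of the table measures the advantage of DLOT over the energy distance.

**Corollary 1.** *Let $0<p<2$. For every rank, the optimal exponent $q$ in an inequality $\mathrm{DLOT}_r\ge K\cdot\mathrm{OT}^{q}$ with $K>0$ is $q=1+\max(1,d/p)$. Among pairs with $\mathrm{OT}\le r^{-1-s}$, the best constant is*
$$K\asymp r^{\min\{1,\;(d/p-p/d)_+\}}.$$

**Remark 1.** The golden ratio arises because there are two ways to hide a transport cost $\delta=t\,r^{-s}$, with $1/r\le t\le1$. One can interlace $\mu$ and $\nu$ finely inside each cluster, which gives $\mathrm{DLOT}_r/\mathrm{OT}\lesssim t^{1/s}$. One can also put the discrepancy on light points next to heavy atoms, where it does not pay to open a new cluster. This gives $\mathrm{DLOT}_r/\mathrm{OT}\lesssim t^{1+s}$. The two exponents agree when $s=s_*$.

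The difficulty in part (a) is that the components of an optimal coupling can be unbalanced, can overlap, and can have long tails. We control them by noting that, when DLOT is small, they define a nearly optimal clustering of both measures, which a few new centers cannot improve much. Arguments of this kind, including the use of maximal functions, were developed for exactly optimal quantizers by Graf et al. (2008). Inside each component we use multiscale matching (Dereich et al., 2013; Fournier and Guillin, 2015), in a convolution form close to that of Zighem (2026).

## 4 Two Limitations of DLOT as a Loss

### 4.1 Overshooting the Transport Cost

Although DLOT interpolates between MMD and OT, it need not lie between them. See Appendix B.3 for the proof.

**Proposition 2.** *If $p\le1$, then $\mathrm{DLOT}_r\le\mathrm{OT}$, with equality between Dirac masses. If $1<p\le2$, $r\ge2$ and $\delta\in(0,d^{p/2}]$, then*
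$$\sup\{\mathrm{DLOT}_r(\mu,\nu):\mathrm{OT}(\mu,\nu)\le\delta\}\asymp\delta+\delta^{1/p}\,r^{-(p-1)/d}.$$

For $p>1$, the ratio $\mathrm{DLOT}_r/\mathrm{OT}$ is therefore unbounded at every rank $r\ge2$. This happens when two nearby measures break a tie between clusterings in opposite ways.

### 4.2 The Squared Euclidean Cost

Proposition 1 has no analogue at small scales when $p=2$. This cost is not of strong negative type, so the separation theorem of Scetbon and Cuturi does not cover it, but it is the cost used in their gradient flows. The proof of the next statement is in Appendix B.4.

**Proposition 3.** *Let $p=2$. Every minimizer $\nu$ of $\mathrm{LOT}_r(\mu,\cdot)$ satisfies $\mathrm{DLOT}_r(\mu,\nu)=0$. One such minimizer is an optimal $r$-means quantization of $\mu$, for which $\mathrm{OT}(\mu,\nu)=Q_r(\mu)$.*

The biased solutions thus remain global minimizers after debiasing. The good behavior of the debiased flow observed in those experiments cannot be explained by its set of minimizers alone.

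## 5 Approximation Error of DLOT to OT

We now fix the measures and let the rank grow. The proof of the following result is in Appendix B.5.

**Proposition 4.** *Let $0<p\le2$.*

*(a) For all $\mu,\nu$ and $r$, we have $\mathrm{LOT}_r-\mathrm{OT}\lesssim r^{-p/d}$ and $|\mathrm{DLOT}_r-\mathrm{OT}|\lesssim r^{-p/d}$. If the supports are at distance $\varepsilon>0$, then $\mathrm{LOT}_r-\mathrm{OT}\lesssim\varepsilon^{p-2}r^{-2/d}$.*

*(b) If $p<2$ and $\mu-\nu$ has a nonzero absolutely continuous part, then*
$$\liminf_{r\to\infty}\;r^{p/d}\,\big[\mathrm{OT}(\mu,\nu)-\mathrm{DLOT}_r(\mu,\nu)\big]>0 .$$

*(c) If $p=2$ and $\mu,\nu$ have densities $f,g$, the same conclusion holds unless the optimal map $T$ satisfies $g\circ T=f$ $\mu$-almost everywhere.*

For $p\le2$, part (a) doubles the exponent in Corollary 1 of Scetbon and Cuturi (2022), without assuming a Monge map. Parts (b) and (c) show that smoothness of the densities cannot speed up DLOT. Some exception is needed in (c), since $\mathrm{DLOT}_r=\mathrm{OT}$ when $p=2$ and $\nu$ is a translate of $\mu$.

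Debiasing can in fact be the main source of error. For the Euclidean distance between two densities with disjoint supports, the error of $\mathrm{LOT}_r$ is $O(r^{-2/d})$, while that of $\mathrm{DLOT}_r$ has exact order $r^{-1/d}$.

The proof of (a) uses a Minty-type change of variables. Related second-order estimates for other regularizations are due to Carlier et al. (2023) and Eckstein and Nutz (2022). The gain from disjoint supports parallels that found for empirical OT by Manole and Niles-Weed (2024).

**Conclusion.** For $p<2$, DLOT is comparable to OT above the scale $r^{-p/d}$. Below that scale, its worst-case behavior eventually has the same exponent as the energy distance, and the rank improves the constant by at most a factor $r$. Our statements concern global optima of the low-rank problem in fixed dimension. Their counterparts for the stationary points found by solvers, and the dependence of the constants on $d$, remain open.

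# Supplementary materials

## A On the Clustering Cost $Q_r$

If $b\in\mathcal H$ and $z$ minimizes $\|\Phi(\cdot)-b\|$ over $\mathcal X$, the triangle inequality gives
$$|x-z|^p\le4\|\Phi(x)-b\|^2\qquad\text{for all }x\in\mathcal X.\tag{2}$$
The first lemma adapts an increment estimate of Graf et al. (2008).

**Lemma 1.** *If $|\gamma|\le1$, then $Q_r(\gamma)-Q_{r+n}(\gamma)\lesssim n\,r^{-1-s}$ for all $r\ge1$ and $n\ge0$.*

*Proof.* It suffices to treat $n=1$. Take centers $b_1,\dots,b_{r+1}$ whose cost $A$ is at most $Q_{r+1}(\gamma)+\tau$, so that $A\lesssim r^{-s}$. Let $z_k$ be associated with $b_k$ as in (2).

By Markov's inequality, more than half of the Voronoi cells have both mass at most $4/(r+1)$ and cost at most $4A/(r+1)$. Two of these cells, say the first two, satisfy $|z_1-z_2|\lesssim r^{-1/d}$. Serve both with the single center $\Phi(z_1)$. By (2), their new cost is $\lesssim A/r+r^{-1}r^{-s}\lesssim\tau$. ∎

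The second lemma lets us compute $Q_r$ in our examples.

**Lemma 2.** *Let $z_k$ be finitely many points and $L_k>0$, with $|z_k-z_l|\ge\max(L_k,L_l)$ for $k\ne l$. Let $\gamma=\sum_k\gamma_k$, where $\gamma_k$ is supported in $\{x:|x-z_k|^p\le L_k^p/36\}$. With the convention $Q_0(\gamma_k)\triangleq|\gamma_k|L_k^p/9$,*
$$Q_r(\gamma)\ge\min\Big\{\sum_kQ_{n_k}(\gamma_k):\ n_k\in\mathbb Z_{\ge0},\ \sum_kn_k\le r\Big\}.$$

*Proof.* Put $\rho_k=L_k^{p/2}/6$. The image under $\Phi$ of the support of $\gamma_k$ lies in the closed ball $B_k$ of center $\Phi(z_k)$ and radius $\rho_k$. The concentric open balls of radii $3\rho_k$ are disjoint. Given $r$ centers, let $n_k$ be the number of them in the $k$-th open ball. All other centers are at distance at least $2\rho_k$ from $B_k$.

If $n_k=0$, the cost of $\gamma_k$ is at least $4\rho_k^2|\gamma_k|=Q_0(\gamma_k)$. Otherwise, project these $n_k$ centers onto $B_k$. This does not increase their distance to any point of $B_k$, and it makes that distance at most $2\rho_k$. The other centers are then of no use to $\gamma_k$, so its cost is at least $Q_{n_k}(\gamma_k)$. ∎

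## B Proofs

### B.1 Proof of Proposition 1(a)

Write $D=\mathrm{DLOT}_r(\mu,\nu)$ and $\delta=\mathrm{OT}(\mu,\nu)$, and assume $\delta>0$. In this proof, $R$, $h$ and $t$ range over $2^{\mathbb Z}$.

**Step 1: the optimal components have light tails.** Fix a minimizer in (1). For $x\in\mathbb R^d$, set
$$\ell_k(x)=\Big\|\Phi(x)-\frac{m(\mu_k)+m(\nu_k)}2\Big\|^2,\qquad\ell=\min_k\ell_k,\qquad\gamma_k=\lambda_k(\mu_k+\nu_k).$$
We have $\int\ell_k\,d\gamma_k=\lambda_k[V(\mu_k)+V(\nu_k)+\frac12\mathcal E(\mu_k,\nu_k)]$, so (1) gives
$$\sum_k\lambda_k\mathcal E(\mu_k,\nu_k)\le D,\qquad\sum_k\int\ell_k\,d\gamma_k\le Q_r(\mu)+Q_r(\nu)+D.\tag{3}$$
The triangle inequality in $\mathcal H$ gives
$$\big|\sqrt{\ell_k(x)}-\sqrt{\ell_k(y)}\big|\le|x-y|^{p/2}\le\sqrt{\ell_k(x)}+\sqrt{\ell_k(y)},\tag{4}$$
and the first of these inequalities also holds for $\ell$.

Let $G\subset\mathcal X$ be a set of $n\ge0$ points. The integral of $\min(\ell,\operatorname{dist}(\cdot,G)^p)$ against $\mu+\nu$ is at least $Q_{r+n}(\mu)+Q_{r+n}(\nu)$. By (3) and Lemma 1, there is a constant $C_0=C_0(d,p)$ such that
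$$\sum_k\int\big[\ell_k-\min\big(\ell,\operatorname{dist}(\cdot,G)^p\big)\big]\,d\gamma_k\le D+C_0\tau n.\tag{5}$$
The integrands in (5) are nonnegative.

Define the shells and their costs by
$$A_{k,R}=\{x\in\mathcal X:R^p\le\ell_k(x)<(2R)^p\},\qquad a_{k,R}=R^p\gamma_k(A_{k,R}),\qquad a_R=\sum_ka_{k,R}.$$
By convexity, $\ell_k\le d^{p/2}$ on $\mathcal X$, so the shells with $R>\sqrt d$ are empty. For $0<R_0\le\sqrt d$, apply (5) to an $R_0/2$-net of $\mathcal X$ with $n\lesssim R_0^{-d}$ points. When $R\ge R_0$, the integrand on $A_{k,R}$ is at least $(1-2^{-p})R^p$. Therefore, for every $R_0>0$,
$$\sum_{R\ge R_0}a_R\lesssim D+\tau R_0^{-d}.\tag{6}$$

**Step 2: transport inside a component.** Fix $\eta=\eta(d,p)\in2^{\mathbb Z}$ with $(\sqrt d\,\eta)^{p/2}\le1/2$, and let
$$A^+_{k,R}=\{u\in\mathbb R^d:R^p/4\le\ell_k(u)\le9R^p\}.$$
By (4), this set has diameter $\lesssim R$ and contains every point within sup-distance $\eta R$ of $A_{k,R}$. For fixed $k$, these sets have bounded overlap.

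Let $(U_h)$ be independent, with $U_h$ uniform on $[-h/2,h/2]^d$, and let $\phi_h$ be the density of $\sum_{h'\le h}U_{h'}$. Then $\phi_h=h^{-d}\phi_1(\cdot/h)$ is supported in $[-h,h]^d$. The Fourier transform $\hat\phi_1$ is an infinite product of sinc functions, so it decays faster than any power. Put $f_{k,h}=\phi_h*(\mu_k-\nu_k)$ and
$$w_{k,R}=\sum_{h\le\eta R}h^p\min\Big(\gamma_k(A_{k,R}),\ \lambda_k\int_{A^+_{k,R}}|f_{k,h}|\Big).$$
We claim that
$$\delta\le\sum_k\lambda_k\mathrm{OT}(\mu_k,\nu_k)\lesssim\sum_{k,R}w_{k,R}.\tag{7}$$

The first inequality follows by mixing couplings. For the second, fix $k$ and a starting level $h_0\in2^{\mathbb Z}$. A particle drawn at $X\sim\mu_k$ visits the positions $X+\sum_{h'\le h}U_{h'}$ at the levels $h=h_0,2h_0,\dots$, until it is stopped. A particle drawn at $Y\sim\nu_k$ moves by the same rule.

Let $\alpha_h$ and $\beta_h$ be the sub-probability densities of the positions of the two particles on arrival at level $h$. At position $u$, stop them with respective probabilities $\min(\alpha_h,\beta_h)(u)/\alpha_h(u)$ and $\min(\alpha_h,\beta_h)(u)/\beta_h(u)$. By induction, $\alpha_h-\beta_h=f_{k,h}$, and the survivors of level $h$ have densities $(f_{k,h})_+$ and $(f_{k,h})_-$. Since $\|f_{k,h}\|_1\lesssim\|\nabla\phi_1\|_1/h\to0$, both particles stop almost surely.

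The stopping level and stopping position have the same joint law for the two particles. Gluing along this pair gives a coupling of $\mu_k$ and $\nu_k$ with a common stopping level $H$ and $|X-Y|\le2\sqrt d\,H$. Together with (4), this yields
$$|X-Y|^p\lesssim\min(H^p,\ell_k(X))+\min(H^p,\ell_k(Y)).$$
Points with $\ell_k=0$ contribute nothing. On the event $X\in A_{k,R}$, we have
$$\min(H^p,\ell_k(X))\lesssim h_0^p+\sum_{h_0\le h\le\eta R}h^p\mathbf 1_{H>h}.$$
Indeed, either $\min(H/2,\eta R)<h_0$, or this value of $h$ appears in the sum. For $h_0\le h\le\eta R$, a particle started in $A_{k,R}$ is in $A^+_{k,R}$ at level $h$, so
$$\mathbb P(X\in A_{k,R},\,H>h)\le\min\Big(\mu_k(A_{k,R}),\int_{A^+_{k,R}}|f_{k,h}|\Big).$$
The same bounds hold for $Y$. Taking expectations and letting $h_0\to0$ proves (7).

Next, set $e_{k,R}=\lambda_k\sum_hh^{d+p}\int_{A^+_{k,R}}f_{k,h}^2$. The decay of $\hat\phi_1$ gives $\sum_hh^{d+p}|\hat\phi_1(h\xi)|^2\lesssim|\xi|^{-d-p}$. Bounded overlap, Plancherel's identity and (3) then give
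$$\sum_{k,R}e_{k,R}\lesssim D.\tag{8}$$
By Cauchy–Schwarz on $A^+_{k,R}$, writing $h=tR$,
$$w_{k,R}\lesssim\sum_{t\le1}\min\Big(a_{k,R}\,t^p,\ (\lambda_kR^pe_{k,R})^{1/2}\,t^{(p-d)/2}\Big).$$
We sum these geometric series, splitting at their crossing point when $p<d$. This gives $w_{k,R}\lesssim a_{k,R}$ in all cases, and
$$w_{k,R}^{1+s}\lesssim a_{k,R}^{1-s}(\lambda_kR^pe_{k,R})^s\quad\text{if }s<1,\qquad w_{k,R}^2\lesssim\lambda_kR^pe_{k,R}\quad\text{if }s>1.\tag{9}$$

**Step 3: summation when $s\ne s_*$.** Since $\omega_r(\delta)\le\delta$, we may assume $D\le\varepsilon_0\delta$ for a small constant $\varepsilon_0(d,p)$. Let
$$R_0=\min\big(C_1(\tau/\delta)^{1/d},\,2\sqrt d\big),$$
with $C_1(d,p)$ large. By (6), and because the shells beyond $\sqrt d$ are empty, $\sum_{R\ge R_0}a_R\lesssim(\varepsilon_0+C_1^{-d})\delta$. These terms can be absorbed into the left side of (7), so
$$\delta\lesssim\sum_k\sum_{R<R_0}w_{k,R}.$$

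*Case $s>1$.* By (8), (9) and Cauchy–Schwarz, $\delta^2\lesssim DR_0^p$. Hence $D\gtrsim\delta^2\max(1,\delta/\tau)^s\ge\omega_r(\delta)$.

*Case $s=1$.* Here $d=p=1$. If $F_k$ is the distribution function of $\mu_k-\nu_k$, then $\mathrm{OT}(\mu_k,\nu_k)=\int|F_k|$ and $\mathcal E(\mu_k,\nu_k)=\int F_k^2$. Let $I$ be the convex hull of $\{\ell_k<2R_0\}$, and suppose it is nonempty. By (4), its length is at most $8R_0$, and $\operatorname{dist}(\cdot,I)\le4\ell_k\mathbf 1_{\ell_k\ge2R_0}$. Since $\int_{I^c}|F_k|\le\int\operatorname{dist}(\cdot,I)\,d(\mu_k+\nu_k)$, we obtain
$$\mathrm{OT}(\mu_k,\nu_k)\le\big(8R_0\,\mathcal E(\mu_k,\nu_k)\big)^{1/2}+4\int_{\ell_k\ge2R_0}\ell_k\,d(\mu_k+\nu_k).$$
If $I$ is empty, this inequality follows directly from (4). Summing over $k$ gives $\delta\lesssim(R_0D)^{1/2}+\sum_{R\ge R_0}a_R$. Absorbing the last term gives $\delta^2\lesssim DR_0$, and we conclude as in the previous case.

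*Case $s<1$.* By (8), (9) and Hölder's inequality,
$$\delta^{1+s}\lesssim D^sS,\qquad S=\sum_k\sum_{R<R_0}a_{k,R}^{1-s}(\lambda_kR^p)^s\le\sum_{R<R_0}a_R^{1-s}R^{ps}.$$
We always have $a_R\le2R^p$. Since $D\lesssim\delta\lesssim\tau R_0^{-d}$, (6) also gives $a_R\lesssim\tau R^{-d}$ for $R<R_0$. With $\chi=s^2+s-1$, it follows that
$$S\lesssim\sum_{R<R_0}\min\big(R^p,\ \tau^{1-s}R^{d\chi}\big).$$

If $s<s_*$, then $\chi<0$, and the two series cross at $R=r^{-1/d}$. Thus $S\lesssim r^{-s}$ and $D\gtrsim r\delta^{1+1/s}$.

If $s>s_*$, then $\chi>0$ and $S\lesssim\tau^{1-s}\min(1,\tau/\delta)^\chi$. This gives $D\gtrsim r^{1/s-s}\delta^{1+1/s}$ for $\delta\le\tau$, and $D\gtrsim r^{s+s^2}\delta^{2+s}$ for $\delta\ge\tau$. In each case $D\gtrsim\omega_r(\delta)$.

**Step 4: the critical case $s=s_*$.** Here $\chi=0$, and the last sum would lose a logarithm. We avoid this by showing that different scales occupy different regions of space. We still assume $D\le\varepsilon_0\delta$.

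Let $A'_{k,R}=\{x\in A_{k,R}:\ell(x)\ge R^p/2\}$. For a half-open dyadic cube $B$, write its side as $\eta R_B$, and set
$$v_{k,B}=R_B^p\,\gamma_k(A'_{k,R_B}\cap B),\qquad v_B=\sum_kv_{k,B}.$$
Call $B$ *heavy* if $v_B>4C_0\tau$, and *light* if $0<v_B\le4C_0\tau$. We have $\operatorname{diam}(B)^p\le R_B^p/4$, so (4) shows that $\ell\asymp R_B^p$ throughout any light cube. The light cubes therefore have bounded overlap. They also lie in a bounded set $\Omega$ that depends only on $d$.

Write $a_{k,R}=a'_{k,R}+a''_{k,R}$, where $a'_{k,R}$ is the sum of $v_{k,B}$ over the light cubes with $R_B=R$. There are finitely many heavy cubes, because $\sum a_{k,R}<\infty$. Apply (5) to a set $G$ formed by choosing one point of $B\cap\mathcal X$ in each heavy cube. The integrand is at least $R^p/2$ on $A_{k,R}\setminus A'_{k,R}$, and also on $A'_{k,R}\cap B$ when $B$ is heavy and $R_B=R$. Thus
$$\tfrac12\sum_{k,R}a''_{k,R}\le D+C_0\tau\,\#G\le D+\tfrac14\sum_{k,R}a''_{k,R},$$
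so $\sum a''_{k,R}\le4D$.

The pairs $(k,R)$ with $a''_{k,R}\ge a'_{k,R}$ therefore contribute $\lesssim D$ to (7), and they can be absorbed. The other pairs satisfy $a_{k,R}\le2a'_{k,R}$. As in Step 3, $\delta^{1+s}\lesssim D^sS'$, where
$$S'=\sum_{k,R}(a'_{k,R})^{1-s}(\lambda_kR^p)^s\le\sum_{B\text{ light}}\sum_kv_{k,B}^{1-s}(\lambda_kR_B^p)^s\lesssim\tau^{1-s}\sum_{B\text{ light}}(M_BR_B^p)^s$$
and $M_B=\sum_{k:\,v_{k,B}>0}\lambda_k$. The two inequalities use the subadditivity of $x\mapsto x^{1-s}$ and Hölder's inequality.

Let $z_k$ minimize $\ell_k$ over $\mathcal X$, and let $\mathcal M$ be the Hardy–Littlewood maximal function of the probability measure $\sum_k\lambda_k\delta_{z_k}$. If $v_{k,B}>0$, then by (2) every point of $B$ is within distance $\lesssim R_B$ of $z_k$. Hence $M_B\lesssim R_B^d\inf_B\mathcal M$. Since $(d+p)s=d$ at $s=s_*$,
$$\sum_{B\text{ light}}(M_BR_B^p)^s\lesssim\sum_{B\text{ light}}\int_B\mathcal M^s\lesssim\int_\Omega\mathcal M^s\lesssim1.$$
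The last step uses $s<1$ and the weak-type inequality $\operatorname{vol}\{\mathcal M>u\}\lesssim1/u$. Thus $S'\lesssim\tau^{1-s}=r^{-s}$, and $D\gtrsim r\delta^{1+1/s}\ge\omega_r(\delta)$. ∎

### B.2 Proof of Proposition 1(b)

**Construction.** Fix integers $1\le K\le r$ and $N\ge1$, and a number $0<\varepsilon\le(K/r)^{1+s}$. Using grids, choose:

- points $z_1,\dots,z_K\in[0,\frac13]^d$ at mutual distance at least $L=\frac13K^{-1/d}$;
- points $z_{K+1},\dots,z_r\in[\frac23,1]^d$ at mutual distance at least $L'=\frac13r^{-1/d}$.

Set $\lambda_k=1/(2r)$ for $k>K$. Give the first $K$ points a common weight $\lambda$ so that the weights sum to one. Then $K\lambda\in[\frac12,1]$.

Let $n=\lceil N^{1/d}\rceil$ and $h=36^{-1/p}L/(2n\sqrt d)$, so that $h\asymp(KN)^{-1/d}$. Choose distinct points $v_1,\dots,v_N\in2h\{1,\dots,n\}^d$, and put $u_i=v_i-he_1$, where $e_1$ is the first basis vector. For independent uniform signs $\sigma_i$,
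$$\mathbb E\Big\|\frac1N\sum_i\sigma_i\big(\Phi(u_i)-\Phi(v_i)\big)\Big\|^2=\frac{h^p}N .$$
After exchanging $u_i$ and $v_i$ for suitable indices, the uniform measures on $\{u_i\}$ and $\{v_i\}$ therefore satisfy $\mathcal E\le h^p/N$. For $k\le K$, define
$$\mu_k=(1-\varepsilon)\delta_{z_k}+\frac\varepsilon N\sum_i\delta_{z_k+u_i},\qquad\nu_k=(1-\varepsilon)\delta_{z_k}+\frac\varepsilon N\sum_i\delta_{z_k+v_i}.$$
For $k>K$, let $\mu_k=\nu_k=\delta_{z_k}$. Set $\mu=\sum_k\lambda_k\mu_k$ and $\nu=\sum_k\lambda_k\nu_k$.

**The transport cost.** Each point $z_k+u_i$ is at distance at least $h$ from the support of $\nu$. Moving it to $z_k+v_i$ achieves this distance, and no other mass needs to move. Hence
$$\mathrm{OT}(\mu,\nu)=\varepsilon K\lambda h^p\ge c_1\varepsilon(KN)^{-s}$$
for a constant $c_1=c_1(d,p)>0$.

**The debiased cost.** Let $q=3^{-p}\tau/36$. For $k\le K$ we have $\lambda V(\mu_k)\le\lambda\varepsilon L^p/36\le q$, and for $k>K$ we have $V(\mu_k)=0$. Lemma 2 applies with $L_k=L$ for $k\le K$ and $L_k=L'$ otherwise, and in both cases $Q_0(\lambda_k\mu_k)\ge2q$. Consequently,
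$$Q_j(\lambda_k\mu_k)\ge\lambda_kV(\mu_k)+(1-j)q\qquad\text{for all }j\ge0.$$
Summing over the $r$ blocks gives $Q_r(\mu)=\sum_k\lambda_kV(\mu_k)$, and likewise for $\nu$. The first two terms in (1) vanish for this decomposition. Since $\mathcal E$ is translation invariant,
$$\mathrm{DLOT}_r(\mu,\nu)\le K\lambda\,\varepsilon^2\,\frac{h^p}N=\frac\varepsilon N\,\mathrm{OT}(\mu,\nu).$$

**Choice of parameters.** Let $\delta'=\delta/c_1$. The function $\omega_r$ is continuous and piecewise a power, with exponents independent of $r$, so $\omega_r(\delta')\asymp\omega_r(\delta)$. If $\delta'>r^{-s}$, two Dirac masses give $\mathrm{DLOT}_r=\mathrm{OT}=\delta$, which suffices.

Otherwise, choose $\varepsilon$ so that $\mathrm{OT}(\mu,\nu)=\delta$. Then $\varepsilon\le\delta'(KN)^s$, so this choice is admissible whenever $\delta'N^s\le\tau K$. It gives
$$\mathrm{DLOT}_r(\mu,\nu)\lesssim(\delta')^2K^sN^{s-1}.$$
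Each choice in the table below is admissible and makes the right side $\asymp\omega_r(\delta')$.

| Range | $K$ | $N$ |
|---|---|---|
| $s\le s_*$ | $r$ | $\lfloor(r^s\delta')^{-1/s}\rfloor$ |
| $s>s_*$ and $\delta'\ge\tau$ | $\lceil\delta'/\tau\rceil$ | $1$ |
| $s_*<s<1$ and $\delta'<\tau$ | $1$ | $\lfloor(\tau/\delta')^{1/s}\rfloor$ |
| $s\ge1$ and $\delta'<\tau$ | $1$ | $1$ |

These cases cover all $s$ and all $\delta'\le r^{-s}$. ∎

### B.3 Proof of Proposition 2

**Upper bound.** Draw $(X,X')$ from an optimal rank-$r$ coupling of $\mu$ with itself. Then draw $Y$ given $X'$ from an optimal plan between $\mu$ and $\nu$. The law of $(X,Y)$ is a mixture of $r$ products.

For $p\le1$, the triangle inequality gives $\mathrm{LOT}_r(\mu,\nu)\le\mathrm{LOT}_r(\mu,\mu)+\mathrm{OT}$. For $p>1$, Minkowski's inequality gives $\mathrm{LOT}_r(\mu,\nu)^{1/p}\le\mathrm{LOT}_r(\mu,\mu)^{1/p}+\mathrm{OT}^{1/p}$. Since $\mathrm{LOT}_r(\mu,\mu)\lesssim r^{-p/d}$, it follows that
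$$\mathrm{LOT}_r(\mu,\nu)-\mathrm{LOT}_r(\mu,\mu)\lesssim\mathrm{OT}+\mathrm{OT}^{1/p}r^{-(p-1)/d}.$$
In both cases we conclude by averaging with the same bound for $\nu$.

**Lower bound.** Let $p>1$. Dirac masses show that the supremum is at least $\delta$, which settles the range $\delta\gtrsim r^{-s}$. For smaller $\delta$ we use the following consequence of (3), whose derivation is also valid for $p=2$:
$$\mathrm{DLOT}_r(\mu,\nu)\ge Q_r(\mu+\nu)-Q_r(\mu)-Q_r(\nu).$$

Let $n=\lfloor r/2\rfloor$, $L=\frac13r^{-1/d}$, $h=36^{-1/p}L$ and $0<t\le1/8$. Choose $\lceil r/2\rceil$ points $z_k\in[\frac13,\frac23]^d$ at mutual distance at least $L$. For each $k\le n$, give $\mu$ three atoms, at $z_k-he_1$, $z_k-the_1$ and $z_k+he_1$. If $r$ is odd, add an atom at $z_{n+1}$. All atoms have weight $1/(r+n)$. Define $\nu$ in the same way, with middle atoms at $z_k+the_1$. Then $\mathrm{OT}(\mu,\nu)\le(2th)^p$.

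Put $q=h^p/(r+n)$. A cluster of atoms $x_i$ with weights $w_i$ costs $\sum_{i<j}w_iw_jc(x_i,x_j)/\sum_iw_i$, and adding atoms cannot lower this cost. Grouping the closest pair in each triple gives
$$Q_r(\mu)+Q_r(\nu)\le nq(1-t)^p\le nq(1-t).$$

For $k\le n$, the $k$-th block of $\mu+\nu$ has four atoms, with relative weights $2,1,1,2$. If it is split into at most two clusters, one of the following holds.

- The two endpoints are together. The cost is at least $2^pq\ge2q$.
- Both middle atoms are with one endpoint. The cost is at least $\frac q2[(1-t)^p+(1+t)^p]\ge q$.
- Each endpoint is with one middle atom. The cost is at least $\frac43q(1-t)^p\ge q$.

In the notation of Lemma 2, such a block has $Q_0=24q$. It therefore satisfies $Q_j\ge(3-j)q$ for all $j\ge0$. The isolated atom, if present, satisfies $Q_j\ge(1-j)q$. Lemma 2 now gives $Q_r(\mu+\nu)\ge nq$.

Thus $\mathrm{DLOT}_r(\mu,\nu)\ge nqt\asymp r^{-s}t$. For $\delta\le(h/4)^p$, the choice $t=\delta^{1/p}/(2h)$ gives the claimed bound. ∎

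### B.4 Proof of Proposition 3

For every $\nu$,
$$\mathrm{LOT}_r(\mu,\nu)=Q_r(\mu)+Q_r(\nu)+\mathrm{DLOT}_r(\mu,\nu)\ge Q_r(\mu).$$
An optimal self-coupling of $\mu$ provides a decomposition with $\sum_k\lambda_kV(\mu_k)=Q_r(\mu)$. Since $\Phi$ is the identity, $\nu^*=\sum_k\lambda_k\delta_{m(\mu_k)}$ is a measure on $\mathcal X$, and $\mathrm{LOT}_r(\mu,\nu^*)\le Q_r(\mu)$. The minimum value is therefore $Q_r(\mu)$, and every minimizer has $\mathrm{DLOT}_r(\mu,\nu)=0$. Finally, $\nu^*$ has at most $r$ atoms, so $Q_r(\mu)\le\mathrm{OT}(\mu,\nu^*)\le\mathrm{LOT}_r(\mu,\nu^*)=Q_r(\mu)$. ∎

### B.5 Proof of Proposition 4

To *decouple* a nonzero finite measure $\pi$ on $\mathcal X^2$ means to replace it by the product measure with the same marginals. For a cost $\tilde c$, this changes the total cost by
$$\frac1{2|\pi|}\iint\Delta\,d\pi\,d\pi,\qquad\Delta=\tilde c(x',y)+\tilde c(x,y')-\tilde c(x,y)-\tilde c(x',y').\tag{10}$$

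**Lemma 3.** *Let $\pi$ be a finite measure on $\mathcal X^2$, $r\ge1$ and $\varepsilon>0$. There is a sum $\pi'$ of at most $r$ product measures, with the same marginals as $\pi$, such that*
$$\int c\,d\pi'-\int c\,d\pi\lesssim\varepsilon^p\,\pi(|x-y|<\varepsilon)+|\pi|\,\varepsilon^{p-2}r^{-2/d}.$$

*Proof.* Let $\tilde c=c$ where $|x-y|\ge\varepsilon$, and $\tilde c=\frac p2\varepsilon^{p-2}|x-y|^2+(1-\frac p2)\varepsilon^p$ elsewhere. Then $c\le\tilde c\le c+\varepsilon^p\mathbf 1_{|x-y|<\varepsilon}$. The gradient
$$\nabla_x\tilde c=p\max(\varepsilon,|x-y|)^{p-2}(x-y)$$
is $\Lambda$-Lipschitz in $x$, with $\Lambda=p\varepsilon^{p-2}$. Put $u(x,y)=2x-\nabla_x\tilde c(x,y)/\Lambda$, so that $|u|\le3\sqrt d$. With $u=u(x,y)$ and $u'=u(x',y')$, two applications of Taylor's inequality give
$$\Delta/\Lambda\le\langle u-u',x-x'\rangle-|x-x'|^2\le\tfrac14|u-u'|^2.$$
Split $\mathcal X^2$ into at most $r$ Borel sets, on each of which the range of $u$ has diameter $\lesssim r^{-1/d}$. Decouple $\pi$ on each set and apply (10). ∎

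**Proof of (a).** Apply Lemma 3 to an optimal plan, with $\varepsilon=r^{-1/d}$ or with $\varepsilon$ equal to the distance between the supports. The bound for DLOT follows because $Q_r(\mu)+Q_r(\nu)\lesssim r^{-s}$.

**Proof of (b).** Split an optimal plan into its restriction to the diagonal and a remainder $\pi_1$. Let $\gamma$ be the marginal of the diagonal part, so that $\gamma\le\mu$ and $\gamma\le\nu$.

Apply Lemma 3 to $\pi_1$ with rank $n$ and $\varepsilon=Mn^{-1/d}$. Since $\pi_1$ does not charge the diagonal, the added cost is $\lesssim n^{-s}(o(1)+M^{p-2})$ as $n\to\infty$. As $M$ is arbitrary and $p<2$, the added cost can be made $o(n^{-s})$.

Fix $\theta\in(0,\frac12)$ and take $n=\lfloor\theta r\rfloor$. Use the other $r-n$ components to couple $\gamma$ with itself. By Lemma 1,
$$\mathrm{LOT}_r-\mathrm{OT}\le2Q_{r-n}(\gamma)+o(r^{-s})\le2Q_r(\gamma)+C\theta r^{-s}+o(r^{-s}),$$
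with $C=C(d,p)$. Superadditivity gives $Q_r(\mu)\ge Q_r(\gamma)+Q_r(\mu-\gamma)$, and likewise for $\nu$. Letting $\theta\to0$, we obtain
$$\liminf_r r^s(\mathrm{OT}-\mathrm{DLOT}_r)\ge\liminf_r r^s\big[Q_r(\mu-\gamma)+Q_r(\nu-\gamma)\big].$$

By hypothesis, one of $\mu-\gamma$ and $\nu-\gamma$ dominates a positive multiple of Lebesgue measure on a set $E$ of positive volume. Given any $r$ points, at least half of $E$ lies at distance $\gtrsim(\operatorname{vol}(E)/r)^{1/d}$ from all of them. By (2), the last lower limit is positive.

**Proof of (c).** Let $\theta=d/(d+2)$. We use two classical results.

- Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2): a compactly supported finite measure with density $f$ satisfies $r^{2/d}Q_r\to J(\int f^\theta)^{1/\theta}$, where $J=J(d)>0$.
- The Jacobian equation (McCann, 1997, Theorem 4.4): at $\mu$-almost every $x$, the optimal map $T$ is differentiable relative to its domain, $DT(x)$ is symmetric positive definite, and $f(x)=g(T(x))\det DT(x)$.

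Fix $\varepsilon\in(0,1)$. For $\mu$-almost every $x$, there is a rational symmetric matrix $A\succ DT(x)$ with $\det A\le(1+\varepsilon)\det DT(x)$. There is then an integer $j$ such that
$$\langle T(x')-T(x),x'-x\rangle\le\langle A(x'-x),x'-x\rangle\qquad\text{whenever }|x'-x|<1/j.$$
Group the points according to $(A,j)$, and subdivide each group into sets of diameter less than $1/j$. Up to a null set, we obtain a countable measurable partition $(E_i)$ with $\mu(E_i)>0$, and matrices $A_i$ for which this inequality holds for all $x,x'\in E_i$.

For the quadratic cost, $\Delta=2\langle x-x',y-y'\rangle$ in (10). Split $E_i$ into $r_i$ cells that are optimal for quantizing the image of $\mu|_{E_i}$ under $A_i^{1/2}$, and decouple the optimal plan on each cell. The added cost is at most twice that quantization error. By Zador's theorem, it is at most
$$(2J+o(1))\,I_i^{1/\theta}\,r_i^{-2/d},\qquad I_i=(\det A_i)^{1/(d+2)}\int_{E_i}f^\theta .$$

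Fix $n$, and take $r_i=\lfloor(1-\varepsilon)rI_i/\sum_{l\le n}I_l\rfloor$ for $i\le n$. The rest of the plan has mass $m_n$, which tends to $0$ as $n\to\infty$. Lemma 3 handles it with rank $\lfloor\varepsilon r\rfloor$, at an added cost $\lesssim m_n\lfloor\varepsilon r\rfloor^{-2/d}$. Let $r\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. With $F_0=f^{-1/(d+2)}$ and $F_1=(g\circ T)^{-1/(d+2)}$, we get
$$\limsup_r r^{2/d}(\mathrm{LOT}_r-\mathrm{OT})\le2J\Big(\int f^\theta(\det DT)^{1/(d+2)}\Big)^{1/\theta}=2J\Big(\int F_0F_1\,d\mu\Big)^{1/\theta}.$$

On the other hand, $\int F_0^2\,d\mu=\int f^\theta$ and $\int F_1^2\,d\mu=\int g^\theta$. Zador's theorem and convexity therefore give
$$\lim_r r^{2/d}\big[Q_r(\mu)+Q_r(\nu)\big]\ge2J\Big(\int\frac{F_0^2+F_1^2}2\,d\mu\Big)^{1/\theta}.$$
This is strictly larger than the previous bound unless $F_0=F_1$ $\mu$-almost everywhere. Since $\mathrm{OT}-\mathrm{DLOT}_r=Q_r(\mu)+Q_r(\nu)-(\mathrm{LOT}_r-\mathrm{OT})$, the claim follows. ∎
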